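# Nearly Linear Regret in the Control of Partially Observed, Nearly Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Spectral Control has $\tilde O(\sqrt T)$ regret on partially observed linear plants, and it performs well in experiments with ReLU state transitions. We show that no guarantee of the form $O(T^{1-c})$ extends to such plants, for any algorithm. The same holds for plants with two arbitrarily weak units of any smooth, Lipschitz, non-affine activation. In our examples the plant is known and contracting, and the convex cost is fixed and known. Against controllers with real poles and stability margin $\gamma$, the worst-case regret is $T\exp(-\Theta(\sqrt{\log T}))$. For scalar controllers and small $\gamma$, the constant in the exponent is asymptotic to $\pi/\sqrt{\log(1/\gamma)}$ for ReLU plants and to twice that for smooth plants.

## 1 Introduction

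Online control asks a learner to do nearly as well as the best fixed controller under disturbances chosen by an adversary. We consider the partially observed plant

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=Cx_t. \tag{1}$$

The learner knows $f$ and $C$. In round $t$ it sees $y_t\in\mathbb R^p$, plays $u_t\in\mathbb R^n$, pays $c_t(y_t,u_t)$, and is shown the convex function $c_t$.

For linear $f$, Brahmbhatt, Buzaglo, Druchyna and Hazan [1] introduced Double Spectral Control (DSC). It has $\tilde O(\sqrt T)$ regret against linear dynamical controllers (LDCs) with real poles. Half of their experiments use a ReLU state transition, which their theorem does not cover, and DSC does well there too. We ask how much of the theorem can follow the experiments.

**Regret and Natural Observations.** The regret against a class $\mathcal S$ is

$$\mathbb E\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\mathcal S}\sum_{t=1}^Tc_t(y^\pi_t,u^\pi_t).$$

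If $f$ is linear, the learner can subtract the effect of its own controls. The resulting *natural observations* determine what every controller would have paid. If the state is observed, the learner can recover $w_t$ and do the same for any $f$. With a nonlinear plant and a hidden state, neither device is available.

**Real Poles and Resolution.** The learner can always evaluate a controller by running it. Real-pole controllers are highly compressible, which is what makes spectral filtering work. At resolution $h$ there are about $\exp(\log^2(1/h)/(2\mu))$ scalar controllers with poles in $[0,1-\gamma]$, where

$$\mu=\frac\pi2\,\frac{K(\sqrt{1-(1-\gamma)^2})}{K(1-\gamma)}\sim\frac{\pi^2}{2\log(1/\gamma)}\quad(\gamma\to0).$$

Here $K$ is the complete elliptic integral of the first kind, as a function of the modulus. Trial and error for $T$ rounds therefore reaches resolution $e^{-\Lambda_T}$, where

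$$\Lambda_T=\sqrt{2\mu\log T}.$$

We prove that this search cannot be avoided.

### 1.1 Our Contributions

**A lower bound for every curved activation.** For softplus, tanh, or any other smooth non-affine Lipschitz activation, we give a four-state plant on which every algorithm has regret $T^{1-o(1)}$. Only one coordinate is hidden, and revealing it restores $\tilde O(\sqrt T)$ regret. Neither the plant nor the cost depends on $T$.

**A lower bound for ReLU transitions.** A five-state plant $x_{t+1}=\mathrm{ReLU}(Ax_t+Bu_t)+w_t$ with scalar input and output also forces regret $T^{1-o(1)}$. The cost can be $y^2$ or $y^2+u^2$.

**Matching upper bounds.** One algorithm attains both rates, including the leading constants in the exponent.

| Plant | Observation | Worst-case regret | Source |
|---|---|---|---|
| Linear | Partial | $\tilde O(\sqrt T)$ | [1, 2] |
| Lipschitz | Full | $\tilde O(\sqrt T)$ | Standard; Proposition C.2 |
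| **Smooth** | Partial | $Te^{-(2+o(1))\Lambda_T}$ | This work |
| **ReLU or Lipschitz** | Partial | $Te^{-(1+o(1))\Lambda_T}$ | This work |

*Table 1: Regret against scalar real-pole LDCs on known plants. Here $o(1)$ vanishes as $T\to\infty$ and then $\gamma\to0$. Theorem 4.1 gives bounds for fixed $\gamma$.*

### 1.2 Related Work

**Partial Observation.** Simchowitz, Singh and Hazan [2] obtained $\tilde O(\sqrt T)$ regret through natural observations and proved $\Omega(\sqrt T)$ lower bounds for known linear plants. DSC improves the running time. We know of no earlier lower bound that separates known nonlinear plants from linear ones in this model.

**General Plants and Policies.** Bhatia and Sridharan [3] give a minimax framework for online learning with dynamics. Xu [4] treats general policy classes on known linear plants, and Nakamura, Ito and Ishii [5] treat finitely many controllers on known nonlinear plants. The last two works assume that the state is observed. Li et al. [6] need only realized costs and obtain $\tilde O(N^{1/3}T^{2/3})$ regret against $N$ controllers.

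**Unknown Time-Varying Systems.** The closest lower bound is due to Minasyan, Gradu, Simchowitz and Hazan [7]. They prove linear regret when the input matrix varies unseen, against comparators that act on disturbances the learner cannot reconstruct. Our hidden coordinate plays a related role. Our learner, however, knows the plant and can run every comparator. They also give an inefficient algorithm with sublinear regret against state feedback.

**Techniques.** Our ReLU plant is a combination lock, a familiar source of hardness under partial observation [8]. Here the lock must contract and its keys must be real-pole responses. The disturbance law for the smooth plant is inspired by hidden periodic directions, as in continuous LWE [9]. We analyze it with an elementary version of Hörmander's oscillatory integral estimate [10]. The approximation lemmas adapt classical arguments on Zolotarev numbers [11] and on the entropy of analytic classes [12]. The algorithm combines exponential weights and online gradient descent [13] with one-point gradient estimates [14].

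### 1.3 Paper Structure

- Section 2 describes the two plants and the algorithm.
- Section 3 defines the setting.
- Section 4 states the main theorem and derives it from four lemmas.
- Appendices A, B and C prove the approximation, lower bound and learning lemmas.

## 2 Our Method

In both constructions the adversary draws a secret controller. It sends pulses through an observed channel and rewards the learner only for reproducing the secret controller's response. The task is to make wrong responses reveal almost nothing.

Let $\gamma_0\le\gamma/2$ be the required closed-loop margin. Put $\rho=1-2\gamma_0$ and fix any $0<\delta\le\gamma_0/10$.

**The smooth plant.** Call $\sigma:\mathbb R\to\mathbb R$ *curved* if it is Lipschitz and, near some point, is $C^3$ with $\sigma''\ne0$. After a shift of its argument and an affine change of its value, we may assume that $\sigma$ is 1-Lipschitz, that $\sigma(0)=0$, and that $\sigma$ is $C^3$ with $\sigma''\ge c_\sigma>0$ on $[-2b,2b]$ for some $0<b\le1/2$. Take $\delta\le b$. The plant is

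$$\begin{aligned}r_{t+1}&=w^r_t,& a_{t+1}&=\rho a_t+\delta\sigma(u_t+\xi_t)+w^a_t,\\ \xi_{t+1}&=w^\xi_t,& z_{t+1}&=\delta\sigma(a_t)+w^z_t,\end{aligned}\qquad y_t=(r_t,a_t,z_t). \tag{2}$$

Let $\Psi\ge\sigma$ be a $C^2$ function that equals $\sigma$ on $[-b,b]$ and has bounded second derivative $\Psi''\ge c_\sigma$. To obtain one, increase $\sigma''$ on $b<|a|<2b$ until $\pm\Psi'(\pm2b)\ge1$, and continue quadratically. Set $\nu=\gamma_0b$ and $\omega_j=2^j\pi/\nu$. The cost is

$$c(y,u)=\delta\big(\Psi(a)-R(a)\big)-z,\qquad R(a)=\frac{c_\sigma}2\sum_{j\ge1}\frac{\cos(\omega_ja)}{j^2\omega_j^2}. \tag{3}$$

Since $|R''|\le c_\sigma\pi^2/12<c_\sigma$, this cost is convex and has a bounded Hessian.

Summed over time, the term $-z$ cancels $\delta\Psi$ and leaves the ripple $R$. The adversary correlates $w^a$ with the hidden $\xi$ so that the secret controller tends to land on a crest of the ripple. Under other controls, the curvature of $\sigma$ makes the phase depend on $\xi$, and the correlation averages out.

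**The ReLU plant.** Write $[\cdot]_+$ for ReLU. The output is $y_t=x^5_t$, and

$$x_{t+1}=\Big[\big(0,\ \ \delta(u_t-x^1_t),\ \ \delta(x^1_t-u_t),\ \ \rho x^4_t+\delta(x^2_t+x^3_t),\ \ -\delta x^4_t\big)\Big]_++w_t. \tag{4}$$

The disturbance loads the secret control into $x^1$. The coordinate $x^4$ accumulates the learner's errors, and $x^5$ reacts only if their total is below a threshold.

### 2.1 Algorithm Overview

The algorithm searches a net of controllers and refines each of them locally. For an LDC $\pi$ and a sequence $\theta$ of matrices, let $(\pi,\theta)$ be the policy that adds the filter $\theta$ to the impulse response of $\pi$.

For a resolution $h$, Lemma A.2 supplies a net $\pi_1,\dots,\pi_N$ and a space $\mathcal V$ of short filters, of dimension $D$. Lemma C.1 supplies a settling time $\tau$. A controller's memory is cleared whenever it is started or resumed.

> **Algorithm 1: Probe and Refine**
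>
> 1. Set $J=\lceil h^{-8}\rceil$, $M=\lfloor T/J\rfloor-6\tau$, $\eta=h^3/(D\sqrt J)$ and $\mathcal K=\{\theta\in\mathcal V:\|\theta\|_2\le2h\}$. Set $\theta_i=0$ for all $i$.
> 2. Split time into $J$ epochs of length $\lfloor T/J\rfloor$, adding the remainder to the last. The *core* of an epoch is the $M$ rounds after its first $3\tau$. In each epoch, perform steps 3–6.
> 3. Draw uniform unit vectors $v_i\in\mathcal V$. Candidate $i$ is $(\pi_i,\theta_i+h^2v_i)$.
> 4. Draw $U$ uniformly modulo $M$. Let $t_i$ be the core round with offset $(U+3\tau i)\bmod M$.
> 5. Run candidate $i$ during $[t_i-\tau,t_i]$ and record its last cost $\hat\ell_i$. In all other rounds, run one candidate drawn by exponential weights at the start of the epoch.
> 6. Give the losses $\hat\ell_i$ to exponential weights. Set $\theta_i\leftarrow\Pi_{\mathcal K}[\theta_i-\eta Dh^{-2}\hat\ell_iv_i]$.

## 3 Preliminaries

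### 3.1 Notation

Logarithms are natural, and $\lambda=-\log(1-\gamma)$. For a sequence of matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over all entries of all terms. Implicit constants and $o(1)$ terms may depend on everything that is fixed before $T$. The notation $\tilde O$ also hides powers of $\log T$.

### 3.2 Setting

We take $x_0=0$ and $u_0=0$, and play starts at $t=1$. Costs and disturbances are fixed in advance. The learner may be randomized and has no limits on computation, memory or control size.

**Assumption 3.1.** The map $f$ is Lipschitz and $\|w_t\|\le W$. Each $c_t$ is convex, and its subgradients have norm at most $G\varrho$ on the ball of radius $\varrho\ge1$. Subtracting constants, we take $c_t(0,0)=0$ in the upper bounds.

**Definition 3.2.** The class $\mathcal S_q=\mathcal S_q(\kappa,\gamma,\gamma_0)$ consists of the controllers

$$s_{t+1}=A_\pi s_t+B_\pi y_t,\qquad u_t=C_\pi s_t,\qquad s_0=0,$$

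of any finite order, that read only the first $q$ coordinates of $y$ and satisfy the following.

1. $A_\pi=HLH^{-1}$, where $L$ is diagonal with entries in $[0,1-\gamma]$ and $\|H\|,\|H^{-1}\|\le\kappa$.
2. $\|B_\pi\|,\|C_\pi\|\le\kappa$.
3. Let $F_\pi(x,s)=(f(x,C_\pi s),\,A_\pi s+B_\pi Cx)$. Any two sequences $X_{t+1}=F_\pi(X_t)+e_t$ and $X'_{t+1}=F_\pi(X'_t)+e'_t$ satisfy
$$\|X_t-X'_t\|\le\kappa^2(1-\gamma_0)^t\|X_0-X'_0\|+\kappa^2\sum_{i<t}(1-\gamma_0)^{t-1-i}\|e_i-e'_i\|.$$

We assume that $\mathcal S_q$ is nonempty. The impulse response of $\pi$ is $g^\pi_j=C_\pi A_\pi^jB_\pi$, viewed as an $n\times q$ matrix. Thus $u_t=(g^\pi*y)_t:=\sum_{j\ge0}g^\pi_jy_{t-1-j}$.

For linear $f$, $q=p$ and $\gamma_0=\gamma$, these are the first three conditions on the comparators of [1]. Their fourth condition concerns the spectrum of a lifted linear closed loop, and they present it as a device of the analysis. It has no direct meaning for nonlinear $f$. On plant (2), however, our secret controllers give triangular closed-loop Jacobians with real nonnegative eigenvalues.

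## 4 Main Result and Analysis Overview

**Theorem 4.1 (Main Theorem).** *Fix $\kappa\ge1$ and $0<\gamma_0\le\gamma<1$, and let $T\to\infty$. In parts 1 and 2, assume $\gamma_0\le\gamma/2$ and $W=2$.*

1. *For every curved $\sigma$, every algorithm on plant (2) with cost (3) has worst-case regret against $\mathcal S_1$ at least*
$$T\exp\big(-(2+4\gamma_0/\gamma+o(1))\Lambda_T\big).$$
2. *Every algorithm on plant (4) with cost $y^2$ has worst-case regret against $\mathcal S_1$ at least*
$$T\exp\big(-(1+2\gamma_0/\gamma+o(1))\Lambda_T\big).$$
*With cost $y^2+u^2$, the bound of part 1 holds.*
3. *Under Assumption 3.1, Algorithm 1 with a suitable $h$ has regret against $\mathcal S_q$ at most*
$$T\exp\big(-(\mathsf a-o(1))\Lambda_T/\sqrt{nq}\big).$$
*Here $\mathsf a=1$ in general, and $\mathsf a=2$ if $f$ has a Lipschitz Jacobian.*

The lower bounds also hold against every larger class, including $\mathcal S_p$. We state the four lemmas behind the theorem and defer their proofs. The first provides a secret controller that is hard to guess.

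**Lemma 4.2.** *For each $k\ge1$ there are an integer $m_k$, a set $I\subseteq\{0,\dots,m_k-1\}$ of size $k$, and a random scalar controller of order $k$ with the following properties. The matrix $A_\pi$ is diagonal with entries in $[0,1-\gamma]$, and $\|B_\pi\|,\|C_\pi\|\le\delta$. The vector $(g_j)_{j\in I}$ has density at most $\Delta_k<\infty$. As $k\to\infty$,*

$$m_k=(\mu/\lambda+o(1))k,\qquad\Delta_k\le e^{(\mu/2+o(1))k^2}.$$

These controllers lie in $\mathcal S_1$ for both plants. Indeed, ReLU and $\sigma$ are 1-Lipschitz. In $F_\pi$, the diagonal terms $\rho$ and $A_\pi$ have norm at most $\rho$, and the Lipschitz constants of the remaining couplings sum to at most $6\delta$. So $F_\pi$ is Lipschitz with constant $\rho+6\delta\le1-\gamma_0$.

In the next two lemmas, $T$ is large, $1/T\le h\le1/3$, and $m_k\le\log T$.

**Lemma 4.3.** *Let $m=m_k$. For a constant $C_1$, every algorithm on plant (2) with cost (3) has worst-case regret against the controllers of Lemma 4.2 at least*

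$$\Omega\!\left(\frac{T(h\rho^m)^2}{\log^4T}\right)-O\!\left(1+T\sqrt{T\Delta_k\big(C_1h\log(1/h)\big)^k}\right).$$

**Lemma 4.4.** *Let $m=\max\{m_k,\lceil\lambda^{-1}\log(1/(\gamma h))\rceil\}$, and suppose $T\Delta_k(4h)^k\le1/2$. On plant (4), every algorithm has worst-case regret $\Omega(Th\rho^m/m)$ for the cost $y^2$ and $\Omega(T(h\rho^m/m)^2)$ for the cost $y^2+u^2$. Comparators of order $k$ suffice.*

**Lemma 4.5.** *Fix $\zeta\in(0,1)$ and let $\log(1/h)=(1-\zeta)\Lambda_T/\sqrt{nq}$. Then Algorithm 1 has regret $\tilde O(h^{\mathsf a}T)$.*

*Proof of Theorem 4.1.* Fix $\zeta\in(0,1)$, and take $k=\lceil(1+\zeta)\Lambda_T/\mu\rceil$ and $h=e^{-\mu k}$. Since $\mu k^2/2\ge(1+\zeta)^2\log T$, for large $T$ we have

$$\Delta_k\big(C_1h\log(1/h)\big)^k\le e^{-(\mu/2-o(1))k^2}\le T^{-1-\zeta}.$$

The same bound holds for $\Delta_k(4h)^k$. Thus Lemma 4.4 applies, and the error term in Lemma 4.3 is $O(T^{1-\zeta/2})$.

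In both lemmas $m=(\mu/\lambda+o(1))k$. The function $-\log(1-x)/x$ is increasing, so $\log(1/\rho)/\lambda\le2\gamma_0/\gamma$. Hence

$$h\rho^m\ge\exp\big(-(1+2\gamma_0/\gamma+o(1))(1+\zeta)\Lambda_T\big).$$

Powers of $\log T$ are $e^{o(\Lambda_T)}$ and $\zeta$ is arbitrary, which proves parts 1 and 2. Part 3 follows from Lemma 4.5 by letting $\zeta$ tend to zero sufficiently slowly. ∎

For $n=q=1$, the constants in the upper and lower bounds meet as $\gamma_0/\gamma\to0$. They also meet when there is a single small margin, as in [1].

**Corollary 4.6.** *Let $n=q=1$ and $\gamma_0=\gamma$. As $T\to\infty$ and then $\gamma\to0$, the optimal regret guarantee is*

$$T\exp\left(-(\mathsf a\pi+o(1))\sqrt{\frac{\log T}{\log(1/\gamma)}}\right).$$

*Here $\mathsf a=1$ for ReLU plants and for Lipschitz plants, and $\mathsf a=2$ for plants with a Lipschitz Jacobian.*

*Proof.* Part 3 gives the upper bound. For the lower bound, put $\gamma'=\gamma\log(1/\gamma)$. Apply parts 1 and 2, with softplus in part 1, to $\mathcal S_1(\kappa,\gamma',\gamma)\subseteq\mathcal S_1(\kappa,\gamma,\gamma)$. We have $\gamma/\gamma'\to0$ and $2\mu(\gamma')\sim2\mu(\gamma)\sim\pi^2/\log(1/\gamma)$. ∎

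Bounding the order of the comparators does not in general restore $\sqrt T$ regret.

**Corollary 4.7.** *Fix $k\ge7$ and restrict the comparators to order $k$. On plant (2) with cost (3), and on plant (4) with cost $y^2$, every algorithm has worst-case regret at least $T^{1-2/(k-4)-o(1)}$.*

*Proof.* Now $m_k$ and $\Delta_k$ are constants. In Lemma 4.3 take $h=T^{-1/(k-4)-\zeta}$ for arbitrarily small $\zeta>0$. In Lemma 4.4 take $h$ to be a small multiple of $T^{-1/k}$, and use $\rho^m\ge(1-\gamma)^m=\Omega(h)$. ∎

## 5 Conclusions

The $\sqrt T$ guarantee of DSC cannot be extended to ReLU transitions, or to any curved activation, even with a worse power of $T$. Contraction, analytic dynamics and a known convex cost do not suffice. The compressibility of real-pole controllers still gives sublinear regret, and it determines the rate.

### 5.1 Limitations

Our lower bounds are asymptotic and concern designed plants, some of whose coordinates are driven only by disturbances. They do not conflict with the experiments in [1]. The cost (3) is not quadratic, and we leave open the rate for analytic plants with quadratic costs.

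The leading constants are matched only for scalar comparators and in the limits stated above. For fixed margins and dimensions, the rate we obtain is $Te^{-\Theta(\sqrt{\log T})}$. Algorithm 1 assumes an oblivious adversary and may keep $T^{1-o(1)}$ candidates. Its purpose is to show that the lower bounds are tight.

## A Approximation Results

Let $E=[0,1-\gamma]$ and $\mathbf p_\alpha=(1,\alpha,\alpha^2,\dots)$. Identify a sequence $\phi\in\ell_2$ with its power series, so that $\langle\phi,\mathbf p_\alpha\rangle=\phi(\alpha)$. A Blaschke product $P(z)=\prod_{i\le k}\frac{z-\alpha_i}{1-\alpha_iz}$ has modulus one on the unit circle, so multiplication by $P$ is an isometry of $\ell_2$.

**Fact A.1 (Zolotarev; see [11]).** *Let $Z_k=\min_{\alpha_1,\dots,\alpha_k\in E}\max_E|P|$, with $Z_0=1$. Then $Z_k=e^{-(\mu+o(1))k}$.*

The substitution $\alpha\mapsto(1-\alpha)/(1+\alpha)$ identifies $Z_k^2$ with the usual Zolotarev number of the intervals $\pm[\gamma/(2-\gamma),1]$.

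### A.1 A controller that is hard to guess

*Proof of Lemma 4.2.* Choose $\alpha_1,\dots,\alpha_k\in E$ to maximize

$$V=\prod_{i<j}\frac{|\alpha_i-\alpha_j|}{1-\alpha_i\alpha_j}.$$

Choosing points greedily shows that $V\ge\prod_{j<k}Z_j=e^{-(\mu/2+o(1))k^2}$. By Cauchy's determinant formula, the Gram matrix $\Gamma$ of the $\mathbf p_{\alpha_i}$ satisfies $\det\Gamma=V^2/\prod_i(1-\alpha_i^2)\ge V^2$.

Let $P_i$ be the Blaschke product with zeros $\alpha_j$, $j\ne i$. Maximality of $V$ gives $|P_i(\alpha_i)|=\max_E|P_i|\ge Z_{k-1}$. Since $\|P_i\|_2=1$ and $\langle P_i,\sum_j\beta_j\mathbf p_{\alpha_j}\rangle=\beta_iP_i(\alpha_i)$, the least eigenvalue of $\Gamma$ is at least $Z_{k-1}^2/k$.

Let $m=m_k$ be the least integer with $k(1-\gamma)^{2m}/\gamma\le Z_{k-1}^2/(2k)$. Then $m_k=(\mu/\lambda+o(1))k$. Truncating the vectors to $m$ coordinates subtracts from $\Gamma$ a positive semidefinite matrix of trace at most $k(1-\gamma)^{2m}/\gamma$. The truncated Gram matrix is therefore at least $\Gamma/2$. By Cauchy–Binet, some set $I$ of $k$ coordinates has

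$$\big|\det(\alpha_i^j)_{i\le k,\,j\in I}\big|\ge V(2m)^{-k/2}.$$

Draw $\beta$ uniformly from $[-\delta^2/k,\delta^2/k]^k$. Set $A_\pi=\operatorname{diag}(\alpha_i)$, $(B_\pi)_i=\sqrt{|\beta_i|}$ and $(C_\pi)_i=\operatorname{sign}(\beta_i)\sqrt{|\beta_i|}$. Then $g=\sum_i\beta_i\mathbf p_{\alpha_i}$, and the density of $(g_j)_{j\in I}$ is at most $\Delta_k=(k/(2\delta^2))^k(2m)^{k/2}/V$. ∎

These controllers satisfy $|g_j|\le\delta^2(1-\gamma)^j$, and hence $\|g\|_1\le\delta$.

### A.2 Covering the comparator class

**Lemma A.2.** *Let $h\to0$ and $L=\log(1/h)$.*

1. *There are $\pi_1,\dots,\pi_N\in\mathcal S_q$ with $\log N\le(1+o(1))nqL^2/(2\mu)$ such that each $\pi\in\mathcal S_q$ has $\|g^\pi-g^{\pi_i}\|_1\le h$ for some $i$.*
2. *There is a space $\mathcal V$ of dimension $O(L)$, supported on the first $O(L^2)$ lags, that is within $\ell_1$ distance $h^2$ of every $g^\pi$.*

*Proof.* By Conditions 1 and 2 and Cauchy–Schwarz, each entry of $g^\pi$ lies in

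$$\mathcal G=\Big\{\sum_i\beta_i\mathbf p_{\alpha_i}:\ \alpha_i\in E,\ \sum_i|\beta_i|\le\kappa^4\Big\}.$$

Let $P$ attain $Z_k$. The space $(P\ell_2)^\perp$ has dimension $k$, and its $\ell_2$ distance from $\mathbf p_\alpha$ is $|P(\alpha)|\,\|\mathbf p_\alpha\|_2\le Z_k/\sqrt\gamma$. Truncate this space to $k^2$ coordinates. It then approximates $\mathcal G$ in $\ell_1$ within

$$\kappa^4\big(kZ_k/\sqrt\gamma+(1-\gamma)^{k^2}/\gamma\big)=e^{-(\mu+o(1))k}.$$

So dimension $k(\varepsilon)=(1+o(1))\mu^{-1}\log(1/\varepsilon)$ suffices for accuracy $\varepsilon$. Applying this to each entry proves part 2.

Fix $Q>1$. Consider an $(\varepsilon/Q)$-separated subset of $\mathcal G$ within distance $\varepsilon$ of a point of $\mathcal G$. Approximate all these points to accuracy $\varepsilon/(4Q)$ as above. The approximants are $\varepsilon/(2Q)$-separated and lie in a ball of radius $2\varepsilon$. Comparing volumes, there are at most $(9Q)^{k(\varepsilon/(4Q))}$ of them.

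Hence refining an $\varepsilon$-net of $\mathcal G$ to an $(\varepsilon/Q)$-net multiplies its size by at most this number. Start from $\varepsilon=\kappa^4/\gamma$ and refine $L/\log Q+O(1)$ times. This gives a net of radius $h/(2nq)$ whose size has logarithm at most

$$(1+o(1))\frac{\log(9Q)}{\log Q}\cdot\frac{L^2}{2\mu}.$$

Since $Q$ is arbitrary, the factor $\log(9Q)/\log Q$ can be dropped. Take the product of $nq$ such nets, and choose one member of $\mathcal S_q$ from each ball that contains one. ∎

## B Lower Bound Results

Both proofs use a distribution over disturbance sequences that does not depend on the learner. By averaging over the learner's random seed, it suffices to bound the mean regret of a deterministic learner.

### B.1 Curved activations

**Lemma B.1.** *For $\Theta\ge3$ and complex $\phi\in L^2[-b,b]$,*

$$\int_{-b}^b\left|\int_{-b}^be^{\mathrm i\Theta\sigma(v+\xi)}\phi(\xi)\,d\xi\right|^2dv=O\!\left(\frac{\log\Theta}\Theta\right)\|\phi\|_2^2.$$

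*Proof.* The left side is a quadratic form in $\phi$ with kernel $\int_{-b}^be^{\mathrm i\Theta S(v)}dv$, where $S(v)=\sigma(v+\xi)-\sigma(v+\xi')$. We have $|S'|\ge c_\sigma|\xi-\xi'|$ and $|S''|=O(|\xi-\xi'|)$. One integration by parts bounds the kernel by $O(\min\{1,1/(\Theta|\xi-\xi'|)\})$. The integral of this bound in either variable is $O(\log\Theta/\Theta)$, and Schur's test finishes the proof. ∎

*Proof of Lemma 4.3.*

**The disturbances.** Let $\omega=\omega_{j^*}$ be the least frequency in (3) with $\delta\rho^m\omega\ge1/h$. Then $\omega=O(1/(h\rho^m))$ and $j^*=O(\log T)$. Draw $g$ from Lemma 4.2. Set $a_1=0$ and $w^z=0$, and write $e_t=w^a_t$.

Split time into blocks of length $\tau=\lceil\log^2T\rceil$, extending the last block past $T$ if needed. Index the rounds of a block by $i=1,\dots,\tau$. Set $r_i=1$ for $i=\tau-m$ and $r_i=0$ otherwise. Within the block, the secret controller's response to this pulse is

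$$v_i=0\quad(i\le\tau-m),\qquad v_{\tau-m+1+j}=g_j\quad(0\le j<m).$$

Under a reference law $\mathbb P_0$, all $\xi_i$ and $e_i$ are independent, and uniform on $[-b,b]$ and $[-\nu,\nu]$ respectively. Under the adversary's law $\mathbb P_g$, the blocks are independent. Each block has the following density relative to $\mathbb P_0$:

$$1+\tfrac12\cos(\omega\Phi_g),\qquad\Phi_g=\sum_{i=1}^\tau\rho^{\tau-i}\big(\delta\sigma(v_i+\xi_i)+e_i\big).$$

Since $2\nu$ is a period of the cosine, this density averages to one over $e_\tau$ alone. All other variables of the block therefore keep their joint reference law.

**The cost.** For every policy,

$$\sum_{t\le T}c(y_t,u_t)=\delta\sum_{t<T}(\Psi-\sigma)(a_t)+\delta\Psi(a_T)-\delta\sum_{t\le T}R(a_t).$$

The first sum on the right is nonnegative, and $\Psi$ is bounded below. The secret controller has $|u^*_t|\le\delta\le b$, so its state obeys $|a^*_t|\le(2\delta b+\nu)/(2\gamma_0)\le b$. For this controller the first sum vanishes. The regret is thus at least

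$$\delta\sum_{t\le T}R(a^*_t)-\delta\sum_{t\le T}R(a_t)-O(1). \tag{5}$$

**The secret controller's gain.** Suppose $t$ is not the last round of a block. Then $e_t$ is uniform and independent of $a^*_{t+1}-e_t$, so $\mathbb E R(a^*_{t+1})=0$.

Suppose instead that $t$ is the last round. Earlier pulses contribute $O(\rho^i)$ to the control at index $i$, so $a^*_{t+1}=\Phi_g+O(\tau\rho^\tau)$. Integrating over $e_\tau$ and using orthogonality of the cosines gives $\mathbb ER(\Phi_g)=c_\sigma/(8j^{*2}\omega^2)$. The function $R$ is Lipschitz and $\tau\rho^\tau\le1/T$. Therefore, under each $\mathbb P_g$,

$$\mathbb E\sum_{t\le T}R(a^*_t)\ge\Omega\big(T(h\rho^m)^2/\log^4T\big)-O(1). \tag{6}$$

**What the learner sees.** The observations are equivalent to the sequence

$$o_t=a_{t+1}-\rho a_t=\delta\sigma(u_t+\xi_t)+e_t.$$

Fix a block and the observations before it. Each $u_i$ is then a function of $o_1,\dots,o_{i-1}$. Under $\mathbb P_0$, the joint density of $(\xi,o)$ in the block is

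$$\prod_i\frac{\mathbf 1\{|\xi_i|\le b,\ |o_i-\delta\sigma(u_i+\xi_i)|\le\nu\}}{4b\nu}.$$

Given $o$, the $\xi_i$ are therefore independent, even though the learner is adaptive. Each is uniform on a set, of some measure $l_i$. Call its density $\phi_i$, so that $\|\phi_i\|_2^2=1/l_i$.

Given $o_1,\dots,o_{i-1}$, the variable $o_i$ has density $l_i/(4b\nu)$. It is supported on an interval of length at most $2\nu+2\delta b$. Hence

$$\mathbb E_0\big[\|\phi_i\|_2^2\mid o_1,\dots,o_{i-1}\big]\le\frac{2\nu+2\delta b}{4b\nu}=O(1). \tag{7}$$

The likelihood ratio of the block's observations is $1+\chi_g$, where $\chi_g=\frac12\mathbb E_0[\cos(\omega\Phi_g)\mid o]$. Substitute $e_i=o_i-\delta\sigma(u_i+\xi_i)$ in $\Phi_g$, and put $\Theta_i=\delta\rho^{\tau-i}\omega$. Conditional independence gives

$$|\chi_g|\le\prod_i|\psi_i(v_i)|,\qquad\psi_i(v)=\int e^{\mathrm i\Theta_i\sigma(v+\xi)}\,e^{-\mathrm i\Theta_i\sigma(u_i+\xi)}\phi_i(\xi)\,d\xi.$$

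The functions $\psi_i$ do not depend on $g$, and $|\psi_i|\le1$. Keep only the $k$ factors with $i=\tau-m+1+j$ for $j\in I$. For these, $\Theta_i\ge1/h$. The second exponential has modulus one, so whatever the learner plays, Lemma B.1 gives

$$\int_{-b}^b|\psi_i(v)|^2dv=O\big(h\log(1/h)\big)\|\phi_i\|_2^2.$$

The retained $v_i$ lie in $[-b,b]$ and have joint density at most $\Delta_k$. Average over $g$ first, and then apply (7) from the last retained index to the first. This yields

$$\mathbb E_0\,\mathbb E_{g}\,\chi_g^2\le\Delta_k\big(C_1h\log(1/h)\big)^k, \tag{8}$$

where $\mathbb E_g$ denotes the average over the secret.

**The learner's gain.** We have $\mathbb E_0\chi_g=0$ and $|\chi_g|\le1/2$. On this range, $-\log(1+x)\le-x+x^2$. Apply the chain rule over at most $T$ blocks. The laws of the whole observation sequence then satisfy

$$\mathbb E_g\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_g)\le T\Delta_k\big(C_1h\log(1/h)\big)^k.$$

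Under $\mathbb P_0$, each $R(a_{t+1})$ with $t\ge1$ has mean zero, because $e_t$ is fresh uniform noise. The sum $\sum_tR(a_t)$ is a function of the observations and is $O(T)$. By the inequalities of Pinsker and Jensen, its mean under the adversary's law is

$$O\Big(1+T\sqrt{T\Delta_k\big(C_1h\log(1/h)\big)^k}\Big).$$

Together with (5) and (6), this proves the lemma. ∎

### B.2 ReLU transitions

*Proof of Lemma 4.4.* Draw $g$ from Lemma 4.2, and multiply $C_\pi$ by a number $\varsigma\in(0,1]$ to be chosen later. Set $\varepsilon=\delta^2\rho^m\varsigma h/2$ and $\vartheta=1-\delta\varepsilon\in[1/2,1]$. Call the rounds $t_l=1+l(m+3)$, $l\ge0$, *pulse times*. Let $y^*$ equal $-\vartheta$ at pulse times and zero otherwise, and let $u^*=\varsigma g*y^*$.

The nonzero disturbances are

$$w^1_{t-1}=u^*_t,\qquad w^5_0=-\vartheta,\qquad w^4_{t_l-2}=-\varepsilon,\qquad w^5_{t_l-1}=-1\qquad(l\ge1).$$

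For any policy and $l\ge1$, write $x^4_{t_l-1}=S_l-\varepsilon$. In all other rounds $x^4\ge0$. So the output is zero between pulse times, and

$$y_{t_l}=-1+\delta[\varepsilon-S_l]_+,\qquad S_l\ge\delta^2\rho^m\sum_{j<m}\big|u_{t_{l-1}+1+j}-u^*_{t_{l-1}+1+j}\big|.$$

By induction, the secret controller plays $u^*$, has every $S_l=0$, and outputs $y^*$. No policy has a smaller $y_t^2$ in any round.

Say that the lock *opens* at $l$ if $S_l<\varepsilon$. Until it first opens, the learner sees a fixed sequence that does not depend on $g$. It therefore plays a fixed sequence $u^0$.

For $j<m$, the control $u^*_{t_{l-1}+1+j}$ differs from $-\vartheta\varsigma g_j$ only through earlier pulses. The difference is at most $\vartheta\varsigma(1-\gamma)^m/\gamma\le\vartheta\varsigma h$. A first opening at $l$ thus requires

$$\big|g_j+u^0_{t_{l-1}+1+j}/(\vartheta\varsigma)\big|\le2h\qquad\text{for all }j\in I.$$

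This has probability at most $\Delta_k(4h)^k$. By a union bound, the lock never opens with probability at least $1/2$. In that case the learner loses $1-\vartheta^2\ge\delta\varepsilon$ at every pulse after the first.

For the cost $y^2$, the mean regret is therefore at least $2C_2\varsigma Th\rho^m/m$, for a constant $C_2\in(0,1]$. Take $\varsigma=1$.

Adding $u^2$ can only raise the learner's cost, and it raises the secret controller's cost by at most $\varsigma^2T$. Taking $\varsigma=C_2h\rho^m/m$ leaves regret at least $T(C_2h\rho^m/m)^2$. ∎

## C Learning Results

### C.1 Stability and approximate convexity

The policy $(\pi,\theta)$ plays $u_t=C_\pi s_t+(\theta*y)_t$. Let $\ell_t(\pi,\theta)$ be its cost in round $t$ when it is run from the start. In particular, $\ell_t(\pi,g^{\pi'}-g^\pi)$ is the cost of $\pi'$.

**Lemma C.1.** *There are constants $\theta_0>0$ and $m_0$ such that the following hold uniformly for $\pi\in\mathcal S_q$ and $\|\theta\|_1,\|\theta'\|_1\le\theta_0$.*

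1. *$|\ell_t(\pi,\theta)|=O(1)$ and $|\ell_t(\pi,\theta)-\ell_t(\pi,\theta')|=O(\|\theta-\theta'\|_1)$.*
2. *If $f$ has a Lipschitz Jacobian, then for $\alpha\in[0,1]$,*
$$\ell_t(\pi,\alpha\theta+(1-\alpha)\theta')\le\alpha\ell_t(\pi,\theta)+(1-\alpha)\ell_t(\pi,\theta')+O\big(\alpha(1-\alpha)\|\theta-\theta'\|_1^2\big).$$
3. *Suppose a learner runs such policies, with filters supported on $m$ lags, in consecutive segments of length at least $\tau=(m+m_0)\lceil\log^2T\rceil$. For large $T$, all its costs are $O(1)$. After the first $\tau$ rounds of a segment, its cost is within $1/T$ of the corresponding $\ell_t(\pi,\theta)$.*

*Proof.* Choose $\theta_0$ and $m_0$ so that

$$\kappa^2\operatorname{Lip}(f)\|C\|\theta_0/\gamma_0\le1/4,\qquad\kappa^2(1-\gamma_0)^{m_0}\le1/4.$$

Write $\|\cdot\|_\infty$ for the maximum over time. Suppose $X$ and $X'$ start at the same point and obey the closed-loop equations of $(\pi,\theta)$, with disturbances $e$ and $e'$. Treat the effect of $\theta*y$ as an extra disturbance in Condition 3. It contributes at most $\frac14\|X-X'\|_\infty$, so

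$$\|X-X'\|_\infty=O(\|e-e'\|_\infty). \tag{9}$$

*Part 1.* The zero sequence obeys these equations with disturbance $-F_\pi(0)$, so trajectories are bounded. The trajectory of $(\pi,\theta')$ obeys them with an extra disturbance of size $O(\|\theta-\theta'\|_1)$. By (9), the states and controls of the two policies differ by this order. The costs are Lipschitz on bounded sets.

*Part 2.* Let bars denote averages over the two policies, with weights $\alpha$ and $1-\alpha$. Then

$$\bar u=C_\pi\bar s+\bar\theta*\bar y+\alpha(1-\alpha)(\theta-\theta')*(y-y').$$

The last term is $O(\alpha(1-\alpha)\|\theta-\theta'\|_1^2)$. Since the Jacobian is Lipschitz, the average of the two values of $f$ differs from $f(\bar x,\bar u)$ by the same order. By (9), the averaged trajectory is within this order of the trajectory of $(\pi,\bar\theta)$. Convexity of $c_t$ gives the claim.

*Part 3.* Consider a segment starting at $t_0$. Compare the learner's closed-loop state with that of the same policy run from the start. Let $d(t')$ be their largest distance from time $t'$ to the end of the segment. Comparing each with the zero sequence as above, now keeping the initial-state term in Condition 3, gives $d(t_0)=O(1+\|x_{t_0}\|)$.

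From time $t'+m$ on, both filters use only observations made at time $t'$ or later. Condition 3, applied from time $t'+m$, gives

$$d(t'+m+m_0)\le\tfrac14d(t')+\tfrac14d(t').$$

After $\tau$ rounds, states and controls therefore differ by $O(2^{-\log^2T}(1+\|x_{t_0}\|))$. By induction over segments, $\|x_{t_0}\|=O(1)$, and both claims follow. ∎

### C.2 Regret of Algorithm 1

*Proof of Lemma 4.5.* By Lemma A.2, $N\le T^{(1-\zeta)^2+o(1)}$. Also $J=T^{o(1)}$ and $D,\tau=\tilde O(1)$. So $3\tau N\le M$ for large $T$. The probes are then disjoint, and every segment has length at least $\tau$. On $\mathcal V$ we have $\|\theta\|_1=\tilde O(\|\theta\|_2)$, so Lemma C.1 applies to all candidates.

Let $F_e(i,\theta)$ be the average of $\ell_t(\pi_i,\theta)$ over the core of epoch $e$. Write $\tilde\theta_{e,i}=\theta_{e,i}+h^2v_{e,i}$. Each $t_i$ is uniform on the core. Thus, given the earlier epochs and the current directions, $\hat\ell_{e,i}$ has mean within $1/T$ of $F_e(i,\tilde\theta_{e,i})$.

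Fix a comparator $\pi$, and let $\pi_i$ be its net point. By Lemma A.2, some $\theta^*\in\mathcal V$ is within $\ell_1$ distance $2h^2$ of $g^\pi-g^{\pi_i}$. It lies in $\mathcal K$, since $\|\theta^*\|_2\le h+2h^2$. The total cost of $\pi$ is $M\sum_eF_e(i,\theta^*)+O(h^2T+J\tau)$.

Probes, settling periods and rounds outside the cores cost $O(J\tau N)$ in total. Exponential weights has regret $O(\sqrt{J\log N})$ on the bounded losses $\hat\ell$. The regret against $\pi$ is therefore at most

$$M\,\mathbb E\sum_e\big(F_e(i,\tilde\theta_{e,i})-F_e(i,\theta^*)\big)+\tilde O\big(JN+T/\sqrt J+h^2T\big). \tag{10}$$

The last term is $\tilde O(h^2T)$. By part 1 of Lemma C.1, each summand is $\tilde O(h)$. This proves the lemma for $\mathsf a=1$.

Now suppose $f$ has a Lipschitz Jacobian. Let $\bar F_e(\theta)$ be the average of $F_e(i,\cdot)$ over the ball of radius $h^2$ around $\theta$ in $\mathcal V$. It is within $\tilde O(h^2)$ of $F_e(i,\cdot)$. By [14],

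$$\nabla\bar F_e(\theta)=Dh^{-2}\,\mathbb E_v\big[F_e(i,\theta+h^2v)\,v\big].$$

The function $\bar F_e$ inherits the inequality in part 2 of Lemma C.1. Differentiating that inequality at an endpoint gives

$$F_e(i,\tilde\theta_{e,i})-F_e(i,\theta^*)\le\langle\nabla\bar F_e(\theta_{e,i}),\,\theta_{e,i}-\theta^*\rangle+\tilde O(h^2).$$

The vectors $\hat\nabla_e=Dh^{-2}\hat\ell_{e,i}v_{e,i}$ have norm $O(Dh^{-2})$. Given the earlier epochs, their means are within $D/(h^2T)$ of these gradients. The regret bound for projected online gradient descent on linear losses [13] gives

$$\sum_e\langle\hat\nabla_e,\,\theta_{e,i}-\theta^*\rangle=O\big(h^2/\eta+\eta JD^2h^{-4}\big)=O\big(D\sqrt J/h\big)=\tilde O(h^3J).$$

The expected sum in (10) is thus $\tilde O(h^2J)$. Since $MJ\le T$, the regret is $\tilde O(h^2T)$. ∎

### C.3 Linear or fully observed plants

For comparison, we record the standard argument behind the first two rows of Table 1, under the same assumptions as our other results.

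**Proposition C.2.** *Under Assumption 3.1, regret $\tilde O(\sqrt T)$ against $\mathcal S_q$ is achievable if $f$ is linear or if the learner sees $x_t$.*

*Proof.* In either case the learner can compute $\ell_t(\pi,0)$ for every $\pi$. It uses the natural observations in the first case and $w_t=x_{t+1}-f(x_t,u_t)$ in the second.

Take the net of Lemma A.2 with $h=1/T$, so that $\log N=O(\log^2T)$. Group the rounds into blocks of length $\tau$, with $m=0$ in Lemma C.1. On the block losses, run the shrinking dartboard algorithm [15]. For bounded oblivious losses over at most $T$ rounds, it has expected regret and expected number of switches $O(\sqrt{T\log N})$. Block losses are $O(\tau)$, and by Lemma C.1 each switch costs $O(\tau)$. ∎
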